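\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{maintheorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\CT}{\widehat{\mathbf{T}}}
\newcommand{\BT}{\mathbf{T}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title[Tangent cones commuting with selections]{The Clarke cone is the only Borel, defect-monotone tangent cone commuting with $L^p$-selections}
\author{Claude}
\date{Autonomous unpublished manuscript}

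\begin{document}

\begin{abstract}
Let $1\le p<\infty$, and let $\Sel_p(S)$ be the set of $L^p$-selections of a measurable multifunction $S$ with nonempty closed values in a separable Banach space. Evgeniev proved that the Clarke tangent cone to $\Sel_p(S)$ consists of the selections of the pointwise Clarke cones. We ask which other tangent cones have this property.

The Clarke cone is the intersection of the sets $\BT^\omega$ obtained by testing a step of size $\tau$ only from base points within a distance $\omega(\tau)\to0$. For every such $\omega$ we construct a Lipschitz curve $S\subset\RR^2$ for which no Borel pointwise rule describes the tangent cone to $\Sel_p(S)$, even at the points where $\BT^\omega$ and the Bouligand cone coincide.

Call a subcone of the Bouligand cone defect-monotone if, along with a vector, it accepts all vectors whose defect of tangency is asymptotically no larger. Among defect-monotone cones with Borel graphs in the plane, the pointwise formula characterizes the Clarke cone. If the Borel assumption is dropped and the formula is required over all complete $\sigma$-finite measure spaces, the characterization is independent of ZFC. It holds if $\mathfrak u<\mathfrak g$, and under the continuum hypothesis it fails even for closed convex cones.
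\end{abstract}

\maketitle

\section{Formulation of the problem and literature review}

Let $1\le p<\infty$, let $(T,\Sigma,\mu)$ be a complete $\sigma$-finite measure space, and let $Z$ be a separable Banach space. For a multifunction $S:T\rightrightarrows Z$ write
$$
\Sel_p(S):=\{x\in L^p(T,Z): x(t)\in S(t)\ \text{a.e.}\}.
$$
Suppose that a set $C_H(x)$ of tangent vectors is assigned to every closed subset $H$ of a Banach space and every $x\in H$. We say that $C$ \emph{commutes with selections} if
\begin{equation}\label{eq:formula}
C_{\Sel_p(S)}(x)=\Sel_p\left\{t\mapsto C_{S(t)}(x(t))\right\}\qquad\text{for all }x\in\Sel_p(S),
\end{equation}
for all $T$ and $Z$ as above and all measurable $S$ with nonempty closed values. Which tangent cones commute with selections?

The adjacent cone $\BT^\flat$ and the Bouligand cone $\BT$ each satisfy one half of \eqref{eq:formula}.

\begin{theorem}[Aubin, Frankowska; Theorem 8.5.1 in \cite{AF}]
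Let $S$ be measurable with nonempty closed values and let $x\in\Sel_p(S)$. Then
$$
\Sel_p\{t\mapsto\BT^\flat_{S(t)}(x(t))\}\subset\BT^\flat_{\Sel_p(S)}(x)\subset\BT_{\Sel_p(S)}(x)\subset\Sel_p\{t\mapsto\BT_{S(t)}(x(t))\}.
$$
\end{theorem}

If the sets $S(t)$ are derivable, that is, if their adjacent and Bouligand cones agree, these inclusions are equalities. Derivability is assumed by Mehlitz and Wachsmuth \cite{MW1,MW2} in their study of tangent and normal cones to decomposable sets. For the Clarke cone $\CT$, the results of Giner and Penot \cite{GP} give \eqref{eq:formula} under pointwise Clarke regularity. Evgeniev \cite{E1} formulated the question for an arbitrary tangent cone and showed that the Clarke cone needs no regularity.

\begin{theorem}[Evgeniev; Theorem 1 in \cite{E1}]\label{th:E}
For every $1\le p<\infty$ the Clarke tangent cone commutes with selections.
\end{theorem}

The sequel \cite{E2} applies this to subdifferentials of integral functionals. The Clarke cone is often small, and larger tangent cones, such as those of Michel and Penot \cite{MP} and of Treiman \cite{Tr2}, give sharper optimality conditions. See Ward \cite{Ward} for a systematic comparison of such constructions. One would therefore like to have Theorem \ref{th:E} for a larger cone. It is not enough to check the classical cones one at a time, since a cone lying between two of them might still satisfy \eqref{eq:formula}. The present paper excludes all Borel cones in a range that starts arbitrarily close to $\CT$ and ends at $\BT$. We know of no earlier result of this kind, and of no earlier characterization of a tangent cone by \eqref{eq:formula}.

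The obstruction comes from probability theory. Simons \cite{Simons} asked whether a limit in probability can be read off from a single sample path. Blackwell \cite{Blackwell} proved that no Borel function does this, and we use his category argument. Under the continuum hypothesis, the medial limits of Mokobodzki \cite{Meyer} do identify such limits. Nutz \cite{Nutz} used them to define stochastic integrals path by path, and we use them in a similar way. Larson \cite{Larson} proved that, consistently, there are no medial limits. Our proof of Theorem \ref{th:C}(a) follows the pattern of his argument.

\section{Main contributions of the paper}

Let $H$ be a closed subset of a Banach space $X$, let $d_H$ be its distance function, and let $x\in H$, $v\in X$. The \emph{defect} of $v$ is the function
$$
\Delta_{H,x,v}(r,\tau):=\sup\left\{\frac{d_H(y+\tau v)}{\tau}: y\in H,\ \norm{y-x}\le r\right\},\qquad r\ge0,\ \tau>0.
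$$
We write $\Delta_v$ when $H$ and $x$ are clear. The Clarke, Treiman, adjacent and Bouligand cones are, in increasing order,
\begin{align*}
\CT_H(x)&=\{v:\Delta_v(r,\tau)\to0\text{ as }(r,\tau)\to(0,0)\},\\
\BT^B_H(x)&=\{v:\Delta_v(M\tau,\tau)\to0\text{ as }\tau\searrow0,\text{ for every }M>0\},\\
\BT^\flat_H(x)&=\{v:\Delta_v(0,\tau)\to0\text{ as }\tau\searrow0\},\\
\BT_H(x)&=\{v:\textstyle\liminf_{\tau\searrow0}\Delta_v(0,\tau)=0\}.
\end{align*}
A \emph{gauge} is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ with $\omega(0+)=0$. Put
$$
\BT^\omega_H(x):=\{v:\Delta_v(\omega(\tau),\tau)\to0\text{ as }\tau\searrow0\}.
$$
These sets lie between $\CT$ and $\BT^\flat$ and decrease as $\omega$ increases. For $\omega(\tau)=\sqrt\tau$ we already have $\BT^\omega\subset\BT^B$. By Lemma \ref{lem:gauge} below,
$$
\CT_H(x)=\bigcap_\omega\BT^\omega_H(x).
$$

Throughout, $\RR^2$ carries the maximum norm and $[0,1]$ carries Lebesgue measure. A subset of $\RR^2$ is identified with a constant multifunction. Our main example is the following.

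\begin{maintheorem}\label{th:A}
For every gauge $\omega$ there is a nondecreasing $1$-Lipschitz function $f:\RR\to\RR$ with the following property. Let $S=\Gr f$, $T=[0,1]$ and $1\le p<\infty$, and let $K:S\rightrightarrows\RR^2$ be any multifunction with Borel graph. Then there exist $z\in\Sel_p(S)$ and $c\in\{0,1\}$ such that
$$
\BT^\omega_{\Sel_p(S)}(z)=\BT_{\Sel_p(S)}(z)=\{(u,cu):u\in L^p(T)\}\ne\Sel_p\{t\mapsto K(z(t))\}.
$$
\end{maintheorem}

The multifunction $K$ need not be a tangent cone, and it may be designed for this particular curve. To deduce a characterization of the Clarke cone, we single out the cones that respect the comparison of defects.

\begin{definition}\label{def:dm}
An assignment $(H,x)\mapsto C_H(x)$, defined for the closed subsets of all Banach spaces, is a \emph{defect-monotone tangent cone} if the following hold.
\begin{enumerate}
\item[(C1)] $0\in C_H(x)\subset\BT_H(x)$, and $\lambda C_H(x)\subset C_H(x)$ for all $\lambda>0$.
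\item[(C2)] If $v\in C_H(x)$, and a triple $(H',x',v')$ in any Banach space satisfies
$$
\limsup_{(r,\tau)\to(0,0)}\bigl(\Delta_{H',x',v'}(r,\tau)-\Delta_{H,x,v}(r,\tau)\bigr)\le0,
$$
then $v'\in C_{H'}(x')$.
\end{enumerate}
An assignment $C$ is \emph{Borel} if $z\mapsto C_S(z)$ has Borel graph for every closed $S\subset\RR^2$.
\end{definition}

Condition (C2) says that a vector which is at least as tangent as an accepted vector is also accepted. The four classical cones above are defect-monotone and Borel.

\begin{maintheorem}\label{th:B}
Let $1\le p<\infty$ and let $C$ be a Borel, defect-monotone tangent cone. The following are equivalent:
\begin{enumerate}[(a)]
\item $C$ commutes with selections;
\item \eqref{eq:formula} holds for $T=[0,1]$ and every constant multifunction $S=\Gr f$, where $f:\RR\to\RR$ is Lipschitz;
\item $C_H(x)=\CT_H(x)$ for every closed subset $H$ of every Banach space and every $x\in H$.
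\end{enumerate}
\end{maintheorem}

Whether the Borel assumption is needed cannot be decided in ZFC. The inequality $\mathfrak u<\mathfrak g$ below, between the ultrafilter number and the groupwise density number, is consistent with ZFC \cite{BL}.

\begin{maintheorem}\label{th:C}
\leavevmode
\begin{enumerate}[(a)]
\item Assume $\mathfrak u<\mathfrak g$, and let $1\le p<\infty$. If a defect-monotone tangent cone satisfies \eqref{eq:formula} for all complete probability spaces and all measurable $S:T\rightrightarrows\RR^2$ with nonempty closed values, then it is the Clarke cone.
\item Assume that a medial limit exists, as it does under the continuum hypothesis. Then there is a defect-monotone tangent cone $C\ne\CT$ with closed convex values, such that $\BT^B\subset C\subset\BT$ and $C$ commutes with selections for every $1\le p<\infty$.
\end{enumerate}
\end{maintheorem}

Theorems \ref{th:A} and \ref{th:B} are proved in Section \ref{sec:main}, and Theorem \ref{th:C} in Section \ref{sec:sharp}. Proposition \ref{prop:radial} shows that (C2) cannot be omitted from Theorem \ref{th:B}, even for cones that contain $\CT$.

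\section{Preliminaries and notation}

The defect is nondecreasing in $r$, and for $\lambda>0$ we have
\begin{equation}\label{eq:defect}
0\le\Delta_v\le\norm v,\qquad|\Delta_v-\Delta_w|\le\norm{v-w},\qquad\Delta_{\lambda v}(r,\tau)=\lambda\Delta_v(r,\lambda\tau).
\end{equation}
For fixed $r$, the function $\tau\mapsto\tau\Delta_v(r,\tau)$ is $\norm v$-Lipschitz. Hence $\tau\Delta_v(M\tau,\tau)+\tau\norm v$ is nondecreasing in $\tau$, so $\tau\mapsto\Delta_v(M\tau,\tau)$ is Borel. It also follows that $r$, $\tau$ and $M$ may be taken rational in the definitions of the four classical cones. In $\RR^2$ the defect is upper semicontinuous in $(x,v)$ by compactness, which shows that these cones are Borel.

We use the measurable selection and projection theorems for complete $\sigma$-finite measure spaces \cite[Theorems III.22 and III.23]{CV}. If $S$ is measurable with nonempty closed values and $\Sel_p(S)\neq\emptyset$, then by \cite[Theorem 2.2]{HU}
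\begin{equation}\label{eq:dist}
d_{\Sel_p(S)}(w)=\norm{d_{S(\cdot)}(w(\cdot))}_{L^p},\qquad w\in L^p(T,Z).
\end{equation}

\begin{lemma}[Treiman; Lemma 2.1 in \cite{Tr1}]\label{lem:Treiman}
Let $H$ be a closed subset of a Banach space, $x\in H$ and $v\notin\CT_H(x)$. There is $\varepsilon>0$ such that for every $\delta>0$ one can find $y\in H$ and $\eta>0$ with $\norm{y-x}\le\delta$ and $d_H(y+\tau v)\ge\varepsilon\tau$ for all $\tau\in(0,\eta)$.
\end{lemma}

This lemma is also the tool behind the global-to-pointwise inclusion in \cite{E1}. We need it in the following form.

\begin{lemma}\label{lem:gauge}
If $v\notin\CT_H(x)$, then there are $\varepsilon,\eta_1>0$ and a gauge $\omega_0$ such that $\Delta_{H,x,v}(r,\tau)\ge\varepsilon$ whenever $\tau<\eta_1$ and $r\ge\omega_0(\tau)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:Treiman} gives $\eta_n>0$ with $\Delta_v(1/n,\tau)\ge\varepsilon$ for $\tau<\eta_n$. We may assume that $\eta_n$ decreases strictly to $0$. Put $\omega_0=1/n$ on $[\eta_{n+1},\eta_n)$ and $\omega_0=1$ on $[\eta_1,\infty)$.
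\end{proof}

Let $\NN=\{1,2,\dots\}$. We identify a point $a=(a_k)$ of the Cantor space $2^\NN$ with the set $\{k:a_k=1\}$. For a finite binary word $\sigma$, its length is $|\sigma|$, and $[\sigma]$ is the set of sequences that begin with $\sigma$. We include the proof of the next lemma for completeness.

\begin{lemma}[after Blackwell \cite{Blackwell}]\label{lem:Blackwell}
Let $\cI\subset2^\NN$ have the Baire property. There is a measurable map $\alpha:[0,1]\to2^\NN$ for which one of the following holds:
\begin{enumerate}[(i)]
\item $\alpha_k\to0$ in measure and $\alpha(t)\notin\cI$ a.e.;
\item $\alpha_k\to1$ in measure and $\alpha(t)\in\cI$ a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\cI$ is meager, put $c=0$ and $\mathcal G=2^\NN\setminus\cI$. Otherwise put $c=1$ and $\mathcal G=\cI$. In both cases there are a word $\sigma_0$ and dense open subsets $O_1\supset O_2\supset\cdots$ of $[\sigma_0]$ with $\bigcap_nO_n\subset\mathcal G$.

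Choose nonempty words $\sigma_1,\sigma_2,\dots$ so that $[\sigma_0\rho\sigma_n]\subset O_n$ for every word $\rho$ of length $|\sigma_1|+\dots+|\sigma_{n-1}|$. To find $\sigma_n$, run through the finitely many words $\rho$ and extend the current candidate each time, using that $O_n$ is open and dense.

Let $B_n\subset[0,1]$ be independent sets of measure $1/n$. Define $\alpha(t)=\sigma_0\beta_1\beta_2\cdots$, where $\beta_n=\sigma_n$ if $t\in B_n$, and $\beta_n$ is the word $c\cdots c$ of length $|\sigma_n|$ otherwise. If $k$ lies in the $n$-th block, then $\{\alpha_k\ne c\}\subset B_n$. Hence $\alpha_k\to c$ in measure. By the Borel--Cantelli lemma, almost every $t$ lies in infinitely many $B_n$. For such $t$, the point $\alpha(t)$ lies in infinitely many $O_n$, hence in $\mathcal G$.
\end{proof}

The next two results are used only for Theorem \ref{th:C}. We write $A\subset^*B$ if $A\setminus B$ is finite.

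\begin{theorem}[Laflamme \cite{Laflamme}; see also Section 9 of \cite{Blass}]\label{th:tri}
Assume $\mathfrak u<\mathfrak g$. Let $\mathcal X$ be a nonempty family of infinite subsets of $\NN$ such that $A\in\mathcal X$ and $A\subset^*B$ imply $B\in\mathcal X$. Then there is a finite-to-one map $\pi:\NN\to\NN$ such that $\{B:\pi^{-1}(B)\in\mathcal X\}$ is the family of cofinite sets, a nonprincipal ultrafilter, or the family of all infinite sets.
\end{theorem}

\begin{theorem}[Mokobodzki; see \cite{Meyer}]\label{th:medial}
Under the continuum hypothesis there is a \emph{medial limit}. This is a positive linear functional $m$ on $\ell^\infty$ that extends the usual limit and has the following property. For every complete finite measure space $(T,\Sigma,\mu)$ and every uniformly bounded sequence of measurable functions $\varphi_n$, the function $t\mapsto m((\varphi_n(t))_n)$ is measurable and
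\begin{equation}\label{eq:medial}
\int_Tm\bigl((\varphi_n(t))_n\bigr)\,d\mu(t)=m\Bigl(\Bigl(\int_T\varphi_n\,d\mu\Bigr)_n\Bigr).
\end{equation}
\end{theorem}

Formula \eqref{eq:medial} remains true if $\mu$ is complete and $\sigma$-finite and $|\varphi_n|\le\phi\in L^1(T)$. To see this, apply it to the functions $\varphi_n/\phi$ and the measure $\phi\,d\mu$ on $\{\phi>0\}$.

\section{The main results for Borel cones}\label{sec:main}

Fix a gauge $\omega$. Enlarging $\omega$ only makes $\BT^\omega$ smaller, so in what follows we may assume that $\omega(\tau)\ge\tau$. Put $\ell_0=1$, and for $k\ge0$ choose successively $\lambda_k>0$ and $\ell_{k+1}$ with
\begin{equation}\label{eq:scales}
\omega(\lambda_k)\le2^{-k-4}\ell_k,\qquad\ell_{k+1}=2^{-k}\lambda_k.
\end{equation}
Then $\ell_{k+1}\le\lambda_k\le\ell_k/16$. Write $J_k=[-\ell_k/4,\ell_k/4]$. Let $e$ denote both the vector $(1,0)\in\RR^2$ and the constant function with this value.

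We encode a binary sequence $a$ by a function whose slope is $a_k$ at the $k$-th scale.

\begin{definition}\label{def:coding}
For $a\in2^\NN$ let $h_a:\RR\to\{0,1\}$ be Borel, and let $g_a(y)=\int_0^yh_a(w)\,dw$. We call $(g_a)$ a \emph{coding family} if $a\mapsto g_a(y)$ is continuous for every $y$ and, for all $a$ and all $k\ge1$, the Lebesgue measure of $\{w\in J_k:h_a(w)\ne a_k\}$ is
\begin{enumerate}[(i)]
\item at most $2\ell_{k+1}$;
\item at most $2\ell_{k+2}$ if $a_{k+1}=a_k$.
\end{enumerate}
\end{definition}

Each $g_a$ is nondecreasing and $1$-Lipschitz, and $g_a(0)=0$. If $\alpha:T\to2^\NN$ is measurable, then so is the multifunction $t\mapsto\Gr g_{\alpha(t)}$, because it has the Castaing representation $(q,g_{\alpha(t)}(q))$, $q\in\QQ$.

\begin{proposition}\label{prop:coding}
Let $(g_a)$ be a coding family, let $(T,\Sigma,\mu)$ be a complete probability space, let $\alpha:T\to2^\NN$ be measurable, and let $1\le p<\infty$. Put $H=\Sel_p\{t\mapsto\Gr g_{\alpha(t)}\}$.
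\begin{enumerate}[(a)]
\item Suppose that $\alpha_k\to c\in\{0,1\}$ in measure. Then for every $u\in L^p(T)$
\begin{equation}\label{eq:diff}
\lim_{\tau\searrow0}\ \sup_{\norm y_{L^p}\le\omega(\tau)}\norm{\frac{g_\alpha(y+\tau u)-g_\alpha(y)}{\tau}-cu}_{L^p}=0,
\end{equation}
and $\BT^\omega_H(0)=\BT_H(0)=\{(u,cu):u\in L^p(T)\}$.
\item If $\liminf_k\mu(\alpha_k=1)>0$, then $e\notin\BT_H(0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $k\ge1$, $\lambda_{k+1}<\tau\le\lambda_k$ and $\norm y_{L^p}\le\omega(\tau)$. The function inside the norm in \eqref{eq:diff} is
$$
Q(t)=\frac1\tau\int_{y(t)}^{y(t)+\tau u(t)}\bigl(h_{\alpha(t)}(w)-c\bigr)\,dw,
$$
so $|Q|\le|u|$. Let
$$
B=\{|y|>2^k\omega(\tau)\}\cup\{|u|>2^k\}\cup\{\alpha_k\ne c\}\cup\{\alpha_{k+1}\ne c\}.
$$
By Chebyshev's inequality,
$$
\mu(B)\le\delta_k:=2^{-kp}\bigl(1+\norm u_{L^p}^p\bigr)+\mu(\alpha_k\ne c)+\mu(\alpha_{k+1}\ne c),
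$$
and $\delta_k\to0$. If $t\notin B$, then both $|y(t)|$ and $|y(t)+\tau u(t)|$ are at most $2^{k+1}\omega(\lambda_k)\le\ell_k/8$. The interval of integration thus lies in $J_k$. Definition \ref{def:coding}(ii) and \eqref{eq:scales} give
$$
|Q(t)|\le\frac{2\ell_{k+2}}{\lambda_{k+1}}=2^{-k}.
$$
Consequently
$$
\norm Q_{L^p}\le2^{-k}+\sup\{\norm{\ind_Eu}_{L^p}:\mu(E)\le\delta_k\}.
$$
The right side does not depend on $y$ and tends to $0$ as $k\to\infty$. This proves \eqref{eq:diff}.

The points of $H$ are the pairs $(y,g_\alpha(y))$ with $y\in L^p(T)$, and the norm of such a pair is $\norm y_{L^p}$. The distance from $(y,g_\alpha(y))+\tau(u,cu)$ to the point $(y+\tau u,g_\alpha(y+\tau u))\in H$ is $\tau\norm Q_{L^p}$. Hence $(u,cu)\in\BT^\omega_H(0)\subset\BT_H(0)$.

Conversely, let $(u,w)\in\BT_H(0)$. There are $\tau_n\searrow0$ and $u_n\to u$ such that $g_\alpha(\tau_nu_n)/\tau_n\to w$ in $L^p$. Since each $g_a$ is $1$-Lipschitz, also $g_\alpha(\tau_nu)/\tau_n\to w$. By \eqref{eq:diff}, $w=cu$.

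(b) Let $k\ge1$ and $4\ell_{k+1}<\tau\le4\ell_k$, and put $\tau'=\min\{\tau,\ell_k/4\}$. Then $\tau'\ge4\ell_{k+1}$ and $\tau'\ge\tau/16$. If $a_k=1$, Definition \ref{def:coding}(i) gives
$$
g_a(\tau)\ge\tau'-2\ell_{k+1}\ge\tau'/2\ge\tau/32.
$$
Since $g_a(\tau)\le|w-\tau|+|g_a(w)|$ for every $w$, it follows that $d_{\Gr g_a}(\tau e)\ge\tau/64$. By \eqref{eq:dist},
$$
\frac{d_H(\tau e)}{\tau}\ge\frac{\mu(\alpha_k=1)^{1/p}}{64}.
$$
The intervals $(4\ell_{k+1},4\ell_k]$ cover $(0,4\ell_1]$, so the left side stays bounded away from $0$ as $\tau\searrow0$.
\end{proof}

We now show that the translates of a single function contain a whole coding family.

\begin{lemma}\label{lem:f}
There are a nondecreasing $1$-Lipschitz function $f:\RR\to\RR$ and a continuous map $s:2^\NN\to[0,1]$ such that the functions $g_a(y)=f(s(a)+y)-f(s(a))$ form a coding family.
\end{lemma}

\begin{proof}
For every binary word $\sigma$ we define a closed interval $I_\sigma$ of length $\ell_{|\sigma|}$. Let $I_\emptyset=[0,1]$. Let $I_{\sigma0}$ and $I_{\sigma1}$ be centered at the two points that divide $I_\sigma$ into three equal parts. If $|\sigma|=k$, then each of these two intervals is at distance at least
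\begin{equation}\label{eq:sep}
\ell_k/3-\ell_{k+1}>\ell_k/4
\end{equation}
from the other one and from $\RR\setminus I_\sigma$. The sets $G_\sigma=I_\sigma\setminus(I_{\sigma0}\cup I_{\sigma1})$ are pairwise disjoint. Let $h$ be the indicator function of the union of all $G_\sigma$ such that $\sigma$ ends in $1$, and put $f(y)=\int_0^yh(w)\,dw$.

Write $a|k$ for the word $a_1\cdots a_k$, and let $s(a)$ be the unique point of $\bigcap_kI_{a|k}$. The map $s$ is continuous, so $a\mapsto g_a(y)$ is continuous. We may take $h_a(w)=h(s(a)+w)$. Since $s(a)\in I_{a|(k+1)}$, the bound \eqref{eq:sep} gives
$$
s(a)+J_k\subset G_{a|k}\cup I_{a|(k+1)}.
$$
We have $h=a_k$ on $G_{a|k}$, and $I_{a|(k+1)}$ has length $\ell_{k+1}$. This proves (i). If $a_{k+1}=a_k$, then $h=a_k$ also on $G_{a|(k+1)}$. The rest of $I_{a|(k+1)}$ consists of two intervals of length $\ell_{k+2}$, which proves (ii).
\end{proof}

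\begin{proof}[Proof of Theorem \ref{th:A}]
Take $f$ and $s$ from Lemma \ref{lem:f}, and put $\zeta(a)=(s(a),f(s(a)))\in S$. The set
$$
\cI=\{a\in2^\NN:e\in K(\zeta(a))\}
$$
is Borel. Take $\alpha$ from Lemma \ref{lem:Blackwell}, let $c$ be the limit of $\alpha_k$ in measure, and put $z=\zeta\circ\alpha$. The function $z$ is bounded, it belongs to $\Sel_p(S)$, and
$$
\Sel_p(S)-z=\Sel_p\{t\mapsto\Gr g_{\alpha(t)}\}.
$$
The defect is invariant under translations. Proposition \ref{prop:coding}(a) therefore gives
$$
\BT^\omega_{\Sel_p(S)}(z)=\BT_{\Sel_p(S)}(z)=\{(u,cu):u\in L^p(T)\}.
$$
If $c=0$, then $e$ belongs to this subspace, while $e\notin K(z(t))$ a.e. If $c=1$, then $e$ does not belong to this subspace, while $e\in K(z(t))$ a.e. In both cases the subspace differs from $\Sel_p\{t\mapsto K(z(t))\}$.
\end{proof}

Only the Baire property of $\cI$ was used. So Theorem \ref{th:A} also holds if the graph of $K$ is analytic or coanalytic.

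The next result shows that every defect-monotone cone other than $\CT$ lies in the range covered by Theorem \ref{th:A}. It needs no Borel assumption.

\begin{proposition}\label{prop:dich}
Let $C$ be a defect-monotone tangent cone. Either $C=\CT$, or there is a gauge $\omega$ such that $\BT^\omega_H(x)\subset C_H(x)$ for every closed subset $H$ of every Banach space and every $x\in H$.
\end{proposition}

\begin{proof}
The zero vector has defect $0$. Comparison with it in (C2) gives $\CT\subset C$.

Suppose that $v_0\in C_{H_0}(x_0)\setminus\CT_{H_0}(x_0)$. Write $\Delta^0=\Delta_{H_0,x_0,v_0}$, and take $\varepsilon$, $\eta_1$ and $\omega_0$ from Lemma \ref{lem:gauge}. Let $w\in\BT^{\omega_0}_H(x)$ with $\norm w\le\varepsilon$, and let $\tau<\eta_1$. If $r\ge\omega_0(\tau)$, then $\Delta_w(r,\tau)\le\varepsilon\le\Delta^0(r,\tau)$. If $r<\omega_0(\tau)$, then $\Delta_w(r,\tau)\le\Delta_w(\omega_0(\tau),\tau)$. In both cases
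$$
\Delta_w(r,\tau)-\Delta^0(r,\tau)\le\Delta_w(\omega_0(\tau),\tau),
$$
and the right side tends to $0$ with $\tau$. By (C2), $w\in C_H(x)$.

Now put $\omega(\tau)=\omega_0(\sqrt\tau)$ and let $v\in\BT^\omega_H(x)$. Choose $\lambda>0$ with $\lambda\norm v\le\varepsilon$. For $\tau\le\lambda$ we have $\omega_0(\tau)\le\omega(\lambda\tau)$, so by \eqref{eq:defect}
$$
\Delta_{\lambda v}(\omega_0(\tau),\tau)\le\lambda\Delta_v(\omega(\lambda\tau),\lambda\tau)\longrightarrow0\qquad\text{as }\tau\searrow0.
$$
The previous paragraph gives $\lambda v\in C_H(x)$, and (C1) gives $v\in C_H(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:B}]
The implication (c)$\Rightarrow$(a) is Theorem \ref{th:E}, and (a)$\Rightarrow$(b) is trivial. Suppose that (c) fails. Take $\omega$ from Proposition \ref{prop:dich} and the corresponding curve $S$ from Theorem \ref{th:A}, and let $K=C_S(\cdot)$. At the point $z$ given by Theorem \ref{th:A}, the cone $C_{\Sel_p(S)}(z)$ lies between the equal sets $\BT^\omega_{\Sel_p(S)}(z)$ and $\BT_{\Sel_p(S)}(z)$. It therefore differs from $\Sel_p\{t\mapsto C_S(z(t))\}$, and (b) fails.
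\end{proof}

\section{Applications}

In the last proof, defect monotonicity served only to place $C$ between $\BT^\omega$ and $\BT$. The same argument gives the following.

\begin{corollary}\label{cor:between}
Let $\omega$ be a gauge and $1\le p<\infty$. There is a Lipschitz graph $S\subset\RR^2$ such that, with $T=[0,1]$, formula \eqref{eq:formula} fails for every Borel assignment $C$ satisfying $\BT^\omega\subset C\subset\BT$.
\end{corollary}

With $\omega(\tau)=\sqrt\tau$, one curve serves for all Borel cones between those of Treiman and Bouligand. Among them is the Michel--Penot cone, which lies between $\BT^B$ and $\BT^\flat$ and equals $\BT^B$ in finite dimensions.

For a Lipschitz function $f$, let $N_f(x)=f\circ x$ be its Nemytskii operator on $L^p[0,1]$. Its graph is $\Sel_p(\Gr f)$, so the Clarke cone to this graph can be computed pointwise \cite{E1}. For the G\^ateaux derivative there need not be any Borel pointwise formula.

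\begin{corollary}
There is a Lipschitz function $f:\RR\to\RR$ with the following property. For every $1\le p<\infty$ and every Borel function $\gamma:\RR\to\RR$, there is a point $x\in L^p[0,1]$ at which $N_f$ is G\^ateaux differentiable and $N_f'(x)$ is not multiplication by $\gamma\circ x$.
\end{corollary}

\begin{proof}
Take $f$ from Lemma \ref{lem:f}, for any gauge, and put $K(y,f(y))=\RR\cdot(1,\gamma(y))$. Let $z=(x,f\circ x)$ and $c$ be as in the proof of Theorem \ref{th:A}. By \eqref{eq:diff} with $y=0$, the operator $N_f$ has the G\^ateaux derivative $u\mapsto cu$ at $x$. If $\gamma\circ x=c$ a.e., then $\Sel_p\{t\mapsto K(z(t))\}=\{(u,cu):u\in L^p\}$, contrary to the choice of $z$.
\end{proof}

\section{Independence from ZFC and the role of defect monotonicity}\label{sec:sharp}

For part (a) of Theorem \ref{th:C} we use a second coding family, which depends monotonically on $a$. The proof applies \eqref{eq:formula} on a probability space that may be a nonmeasurable subset of $2^\NN$. This is why the formula is assumed for all complete probability spaces.

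\begin{proof}[Proof of Theorem \ref{th:C}(a)]
Suppose that $C\ne\CT$. By Proposition \ref{prop:dich}, $\BT^\omega\subset C$ for some gauge with $\omega(\tau)\ge\tau$. With the scales \eqref{eq:scales}, put
$$
h_a(w)=\begin{cases}a_k,&\text{if }\ell_{k+1}<|w|\le\ell_k\text{ for some }k\ge1,\\0,&\text{otherwise.}\end{cases}
$$
The corresponding functions $g_a$ clearly form a coding family. Let
$$
\cI=\{a\in2^\NN:e\in C_{\Gr g_a}(0)\}.
$$

We first show that $a\in\cI$ and $b\subset^*a$ imply $b\in\cI$. Since $\norm{(y,g_a(y))}=|y|$, we have
$$
\Delta_{\Gr g_a,0,e}(r,\tau)=\frac1\tau\,\sup_{|y|\le r}\ \inf_{0\le w\le2\tau}\max\Bigl\{|w-\tau|,\ \int_y^{y+w}h_a\Bigr\}.
$$
The restriction on $w$ does not change the infimum, because $w=0$ gives the value $\tau$. If $b\subset^*a$, then $h_b\le h_a$ on some interval $[-\delta,\delta]$. Hence $\Delta_{\Gr g_b,0,e}(r,\tau)\le\Delta_{\Gr g_a,0,e}(r,\tau)$ for $r+2\tau\le\delta$, and (C2) proves the claim.

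Next let $\alpha$ be a measurable map from a complete probability space to $2^\NN$. Proposition \ref{prop:coding}, the inclusions $\BT^\omega\subset C\subset\BT$ and formula \eqref{eq:formula} give:
\begin{enumerate}
\item[(I1)] if $\mu(\alpha_k=1)\to0$, then $\alpha(t)\in\cI$ a.e.;
\item[(I2)] if $\alpha(t)\in\cI$ a.e., then $\liminf_k\mu(\alpha_k=1)=0$.
\end{enumerate}
Constant maps $\alpha$ show that $\cI$ contains the empty set and no cofinite set. So Theorem \ref{th:tri} applies to the family of complements of members of $\cI$. Let $\pi$ be the resulting map, and put
$$
\cI_\pi=\{b\in2^\NN:(b_{\pi(k)})_k\in\cI\}.
$$
Since $\pi(k)\to\infty$, the family $\cI_\pi$ also satisfies (I1) and (I2), and it is invariant under changes of finitely many coordinates.

In the first case of Theorem \ref{th:tri}, $\cI_\pi$ consists of the finite sets. Take independent $\alpha_k$ with $\mu(\alpha_k=1)=1/k$. Then $\alpha(t)$ is infinite a.e., which contradicts (I1).

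In the other two cases, every subset of $\NN$ or its complement belongs to $\cI_\pi$. Complementation preserves the completed coin-tossing measure $\nu$ on $2^\NN$, so $\cI_\pi$ is not $\nu$-null. Let $E\supset\cI_\pi$ be measurable. The intersection of the images of $E$ under all flips of finitely many coordinates is a tail event that contains $\cI_\pi$. By the zero-one law, $\nu(E)=1$. Thus $\cI_\pi$ has outer measure $1$, and the formula $\mu(F\cap\cI_\pi)=\nu(F)$, for measurable $F$, defines a complete probability measure on $T=\cI_\pi$. The inclusion map $\alpha:T\to2^\NN$ takes all its values in $\cI_\pi$, and $\mu(\alpha_k=1)=1/2$ for every $k$. This contradicts (I2).
\end{proof}

For part (b) we replace the limit in the definition of $\BT^B$ by a medial limit of logarithmic averages.

\begin{proof}[Proof of Theorem \ref{th:C}(b)]
Let $m$ be a medial limit. For a bounded Lebesgue measurable function $g$ of $\tau\in(0,\infty)$ put
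$$
\mm[g]=m\Bigl(\Bigl(\frac1n\int_0^ng(2^{-s})\,ds\Bigr)_n\Bigr).
$$
The functional $\mm$ is linear, and $\mm[g]$ lies between the lower and upper limits of $g$ at $0$. Also $\mm[g(\lambda\tau)]=\mm[g(\tau)]$ for $\lambda>0$, because the averages differ by $O(1/n)$. For $g\ge0$ we have
\begin{equation}\label{eq:power}
\mm[g]=0\iff\mm[g^p]=0,
\end{equation}
since $g^p\le(\sup g)^{p-1}g$ and $g\le\varepsilon+\varepsilon^{1-p}g^p$ for every $\varepsilon>0$. Define
$$
C_H(x)=\{v:\mm[\Delta_{H,x,v}(M\tau,\tau)]=0\text{ for every }M>0\}.
$$

\emph{Step 1: properties of $C$.} The bounds by the lower and upper limits give $\BT^B\subset C\subset\BT$ and (C2). By \eqref{eq:defect} and the dilation invariance of $\mm$, the set $C_H(x)$ is a closed cone.

To prove convexity, let $y\in H$ with $\norm{y-x}\le M\tau$, and let $0<\varepsilon<1$. Choose $y'\in H$ with $\norm{y'-y-\tau v}\le\tau(\Delta_v(M\tau,\tau)+\varepsilon)$. Then $\norm{y'-x}\le M'\tau$, where $M'=M+2\norm v+1$, and
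$$
d_H(y+\tau(v+w))\le\norm{y'-y-\tau v}+d_H(y'+\tau w).
$$
Letting $\varepsilon\to0$ we get $\Delta_{v+w}(M\tau,\tau)\le\Delta_v(M\tau,\tau)+\Delta_w(M'\tau,\tau)$. So $C_H(x)$ is closed under addition.

For $H=\{0\}\cup\{1/n:n\in\NN\}\subset\RR$ we have $d_H(w)\le w^2$ on $[0,1]$, so $1\in\BT^B_H(0)\subset C_H(0)$. The points $1/n$ are isolated in $H$, so $1\notin\CT_H(0)$. Hence $C\ne\CT$.

\emph{Step 2: interchange of $\mm$ and the integral.} Let $H=\Sel_p(S)$, $x\in H$ and $v\in L^p(T,Z)$. We may assume that $x(t)\in S(t)$ for all $t$. For $N\in\NN$ put
$$
\rho_N(t,\tau)=\Delta_{S(t),x(t),v(t)}(N\tau,\tau)\le\norm{v(t)}.
$$
The set $\{\rho_N>\theta\}$ is the projection of the product measurable set
$$
\{(t,\tau,y):y\in S(t),\ \norm{y-x(t)}\le N\tau,\ d_{S(t)}(y+\tau v(t))>\theta\tau\}.
$$
By the projection theorem, $\rho_N$ is measurable for the completed product of $\mu$ and Lebesgue measure, and $\rho_N(\cdot,\tau)$ is measurable for each $\tau$. Fubini's theorem and \eqref{eq:medial}, with the majorant $\norm{v(t)}^p$, give for every $E\in\Sigma$
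$$
\mm\Bigl[\int_E\rho_N(t,\tau)^p\,d\mu(t)\Bigr]=\int_E\mm[\rho_N(t,\tau)^p]\,d\mu(t).
$$
Together with \eqref{eq:power}, this yields
\begin{equation}\label{eq:swap}
\mm\bigl[\norm{\ind_E\rho_N(\cdot,\tau)}_{L^p}\bigr]=0\iff\mm[\rho_N(t,\tau)]=0\text{ for a.e. }t\in E.
\end{equation}

\emph{Step 3: the pointwise-to-global inclusion.} Suppose that $v(t)\in C_{S(t)}(x(t))$ a.e. If $y\in H$ and $\norm{y-x}_{L^p}\le M\tau$, then the set where $\norm{y(t)-x(t)}>N\tau$ has measure at most $(M/N)^p$. The quotient $d_{S(t)}(y(t)+\tau v(t))/\tau$ is at most $\norm{v(t)}$ on this set and at most $\rho_N(t,\tau)$ outside it. By \eqref{eq:dist},
$$
\Delta_{H,x,v}(M\tau,\tau)\le\norm{\rho_N(\cdot,\tau)}_{L^p}+\sup\{\norm{\ind_Bv}_{L^p}:\mu(B)\le(M/N)^p\}.
$$
Apply $\mm$, use \eqref{eq:swap} with $E=T$, and let $N\to\infty$. This gives $v\in C_H(x)$.

\emph{Step 4: the global-to-pointwise inclusion.} Suppose that $v\in C_H(x)$. Fix $N\in\NN$ and $E\in\Sigma$ with $0<\mu(E)<\infty$. For each $\tau$, the selection theorem gives a measurable selection $y$ of $S$ that equals $x$ outside $E$ and satisfies, on $E$,
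$$
\norm{y(t)-x(t)}\le N\tau,\qquad d_{S(t)}(y(t)+\tau v(t))\ge\tfrac12\tau\rho_N(t,\tau).
$$
Then $y\in H$ and $\norm{y-x}_{L^p}\le M\tau$, where $M=N\mu(E)^{1/p}$. By \eqref{eq:dist},
$$
\norm{\ind_E\rho_N(\cdot,\tau)}_{L^p}\le2\Delta_{H,x,v}(M\tau,\tau).
$$
By \eqref{eq:swap}, $\mm[\rho_N(t,\tau)]=0$ for a.e. $t\in E$. Since $\mu$ is $\sigma$-finite and $N$ runs through a countable set, $v(t)\in C_{S(t)}(x(t))$ a.e.
\end{proof}

The cone just constructed contains $\BT^\omega$ for $\omega(\tau)=\sqrt\tau$. So, under the continuum hypothesis, the Borel assumption cannot be removed from Theorem \ref{th:A} or Corollary \ref{cor:between} either.

We finish with the role of (C2). The Clarke cone can be enlarged, without losing \eqref{eq:formula}, by directions of segments that lie exactly in the set. Put
$$
R_H(x)=\{v:x+[0,\lambda]v\subset H\text{ for some }\lambda>0\},\qquad P_H(x)=\overline{\CT_H(x)+R_H(x)}.
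$$

\begin{proposition}\label{prop:radial}
The assignment $P$ is Borel, satisfies {\rm(C1)}, contains $\CT$ and differs from it. It commutes with selections for every $1\le p<\infty$.
\end{proposition}

\begin{proof}
If $v\in\CT_H(x)$ and $w\in R_H(x)$, then for small $\tau$
$$
d_H(x+\tau w+\tau v)\le\tau\Delta_v(\tau\norm w,\tau)=o(\tau).
$$
Since $\BT_H(x)$ is closed, (C1) follows. For $H=\Gr|\cdot|\subset\RR^2$ we have $\CT_H(0)=\{0\}$ and $P_H(0)=H$.

Let $S\subset\RR^2$ be closed. For each $n$, the set
$$
\{(z,v,v_1,v_2):z\in S,\ v_1\in\CT_S(z),\ v_2\in R_S(z),\ \norm{v-v_1-v_2}\le1/n\}
$$
is Borel and has $\sigma$-compact sections over $(z,v)$. Its projection is Borel by the Arsenin--Kunugui theorem \cite[Theorem 18.18]{Kechris}. The graph of $P_S(\cdot)$ is the intersection of these projections, so $P$ is Borel.

Now let $S:T\rightrightarrows Z$ be measurable with nonempty closed values, and let $x\in H=\Sel_p(S)$. If $w\in R_H(x)$, then $w(t)\in R_{S(t)}(x(t))$ a.e., as one sees from rational steps and the closedness of $S(t)$. Theorem \ref{th:E} and passage to an a.e.\ convergent subsequence then give the inclusion $\subset$ in \eqref{eq:formula}.

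Conversely, let $v\in L^p(T,Z)$ with $v(t)\in P_{S(t)}(x(t))$ a.e., and let $\varepsilon>0$. The conditions
$$
v_1\in\CT_{S(t)}(x(t)),\qquad x(t)+[0,\lambda]v_2\subset S(t),\qquad\norm{v(t)-v_1-v_2}\le\varepsilon\norm{v(t)}
$$
can be satisfied, for a.e.\ $t$, by some $v_1,v_2\in Z$ and $\lambda>0$. They define a product measurable set, since it suffices to test rational parameters and base points from a Castaing representation of $S$. So they have a measurable solution $v_1(t),v_2(t),\lambda(t)$. Choose sets $E_n\nearrow T$ of finite measure on which $\norm{v_1}$, $\norm{v_2}$ and $1/\lambda$ are bounded. Then $\ind_{E_n}v_1\in\CT_H(x)$ by Theorem \ref{th:E}, and $\ind_{E_n}v_2\in R_H(x)$. Moreover,
$$
\norm{v-\ind_{E_n}(v_1+v_2)}_{L^p}\le\varepsilon\norm v_{L^p}+\norm{\ind_{T\setminus E_n}v}_{L^p}.
$$
Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain $v\in P_H(x)$.
\end{proof}

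By Corollary \ref{cor:between}, there is no gauge $\omega$ with $\BT^\omega\subset P$. Thus the hypothesis $\BT^\omega\subset C$ in that corollary cannot be weakened to $\CT\subsetneq C$.

\begin{thebibliography}{99}

\bibitem{AF} J.-P. Aubin and H. Frankowska, \emph{Set-Valued Analysis}, Birkh\"auser, Boston, 1990.

\bibitem{Blackwell} D. Blackwell, \emph{There are no Borel SPLIFs}, Ann. Probab. \textbf{8} (1980), 1189--1190.

\bibitem{Blass} A. Blass, \emph{Combinatorial cardinal characteristics of the continuum}, in: Handbook of Set Theory, Springer, 2010, 395--489.

\bibitem{BL} A. Blass and C. Laflamme, \emph{Consistency results about filters and the number of inequivalent growth types}, J. Symbolic Logic \textbf{54} (1989), 50--56.

\bibitem{CV} C. Castaing and M. Valadier, \emph{Convex Analysis and Measurable Multifunctions}, Lecture Notes in Math. 580, Springer, 1977.

\bibitem{E1} P. Evgeniev, \emph{The Clarke tangent and normal cone to decomposable sets in (products of) Lebesgue spaces}, arXiv:2607.03195, 2026.

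\bibitem{E2} P. Evgeniev, \emph{Decomposability of Clarke's subdifferential of integral functionals on Lebesgue spaces}, arXiv:2612.11621, 2026.

\bibitem{GP} E. Giner and J.-P. Penot, \emph{Subdifferentiation of integral functionals}, Math. Program. \textbf{168} (2018), 401--431.

\bibitem{HU} F. Hiai and H. Umegaki, \emph{Integrals, conditional expectations, and martingales of multivalued functions}, J. Multivariate Anal. \textbf{7} (1977), 149--182.

\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Laflamme} C. Laflamme, \emph{Equivalence of families of functions on the natural numbers}, Trans. Amer. Math. Soc. \textbf{330} (1992), 307--319.

\bibitem{Larson} P. B. Larson, \emph{The filter dichotomy and medial limits}, J. Math. Log. \textbf{9} (2009), 159--165.

\bibitem{MW1} P. Mehlitz and G. Wachsmuth, \emph{The limiting normal cone to pointwise defined sets in Lebesgue spaces}, Set-Valued Var. Anal. \textbf{26} (2018), 449--467.

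\bibitem{MW2} P. Mehlitz and G. Wachsmuth, \emph{The weak sequential closure of decomposable sets in Lebesgue spaces and its application to variational geometry}, Set-Valued Var. Anal. \textbf{27} (2019), 265--294.

\bibitem{Meyer} P.-A. Meyer, \emph{Limites m\'ediales, d'apr\`es Mokobodzki}, in: S\'eminaire de Probabilit\'es VII, Lecture Notes in Math. 321, Springer, 1973, 198--204.

\bibitem{MP} P. Michel and J.-P. Penot, \emph{Calcul sous-diff\'erentiel pour des fonctions lipschitziennes et non lipschitziennes}, C. R. Acad. Sci. Paris S\'er. I Math. \textbf{298} (1984), 269--272.

\bibitem{Nutz} M. Nutz, \emph{Pathwise construction of stochastic integrals}, Electron. Commun. Probab. \textbf{17} (2012), no. 24.

\bibitem{Simons} G. Simons, \emph{Identifying probability limits}, Ann. Math. Statist. \textbf{42} (1971), 1429--1433.

\bibitem{Tr1} J. S. Treiman, \emph{Characterization of Clarke's tangent and normal cones in finite and infinite dimensions}, Nonlinear Anal. \textbf{7} (1983), 771--783.

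\bibitem{Tr2} J. S. Treiman, \emph{Shrinking generalized gradients}, Nonlinear Anal. \textbf{12} (1988), 1429--1450.

\bibitem{Ward} D. Ward, \emph{The quantificational tangent cones}, Canad. J. Math. \textbf{40} (1988), 666--694.

\end{thebibliography}

\end{document}
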